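# Thompson Sampling Can Fail to Learn a Linear Contextual Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear Thompson sampling is usually run with the plain Gaussian posterior, although its frequentist guarantees for general action sets require an inflated covariance. Hao, Lattimore and Szepesvári (2020) asked whether the plain algorithm at least has sublinear regret. We show that it does not. We construct a single finite-dimensional bandit, with finitely many i.i.d. contexts and correctly specified Gaussian noise, on which the expected regret is at least $cn$ for every horizon $n$. With positive probability the posterior mean stays away from the true parameter forever, and the better of two actions is abandoned for good. For every constant inflation of the covariance there is an instance with the same behaviour.

## 1 INTRODUCTION

Thompson sampling draws a parameter from the posterior and acts greedily on the draw. For linear bandits it is simple, fast and often very effective. In this paper we show that it can suffer linear regret on a fixed stochastic contextual bandit.

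The algorithm has near-optimal Bayesian regret [11]. Frequentist guarantees for general action sets inflate the posterior covariance by a factor that grows with the dimension and the horizon [2, 4]. Inflation is unnecessary on smooth and strongly convex action sets [3], and recent work again asks how the plain algorithm behaves without that geometry [13]. Hao, Lattimore and Szepesvári [6] found that the plain algorithm outperformed their asymptotically optimal method in an experiment. They asked whether its worst-case regret is even sublinear.

The closest earlier result is due to Hamidi and Bayati [5]. Under a mismatched prior or noise variance, they obtain linear regret up to a horizon exponential in the dimension. Zhang and Combes [12] prove a related exponential lower bound for combinatorial semi-bandits. In both cases the dimension must grow with the horizon, so the failure could be a long burn-in. Here the instance is fixed and the failure is permanent.

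Our starting point is a classical observation about adaptive regression. Least squares can remain biased in a direction where information grows only logarithmically [8, 9], and an adversarial design can make the self-normalised error of order $d\log n$ [10]. In those examples the experimenter selects a design that responds to past noise. We have no such freedom, since the action sets are fixed and the algorithm chooses the design. We arrange for Thompson sampling to produce the bias itself at infinitely many scales. Unusual noise disrupts this mechanism at a positive fraction of the scales, and most of the proof shows that it recovers.

Section 2 describes the model and Section 3 states the results. Section 4 gives the instance and a proof sketch, and Section 5 lists open questions. Complete proofs are in the supplement.

**Notation.** For vectors $f,f'$ of equal length, $\bar f$ is the mean of the entries of $f$. We write $[f,f']=\sum(f-\bar f)(f'-\bar f')$ and $[f]=[f,f]$. Also $\log_+=\max(\log,0)$.

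## 2 PROBLEM SETTING

There are $M$ contexts, each with a compact action set $\mathcal A^m$ in the unit ball of $\mathbb R^d$. In round $t$ the learner observes a context $c_t$, drawn independently and uniformly. It chooses $X_t\in\mathcal A^{c_t}$ and receives $Y_t=\langle X_t,\theta\rangle+\eta_t$, where the $\eta_t$ are independent standard Gaussians. The regret is
$$R_\theta(n)=\mathbb E\sum_{t=1}^n\Delta_t,\qquad \Delta_t=\max_{x\in\mathcal A^{c_t}}\langle x-X_t,\theta\rangle .$$

Let $G_t=\mathrm{Id}+\sum_{\tau\le t}X_\tau X_\tau^\top$ and $\hat\theta_t=G_t^{-1}\sum_{\tau\le t}X_\tau Y_\tau$. Thompson sampling with inflation $v>0$ plays
$$X_t=\operatorname*{argmax}_{x\in\mathcal A^{c_t}}\langle x,\tilde\theta_t\rangle,\qquad \tilde\theta_t\sim\mathcal N(\hat\theta_{t-1},\,vG_{t-1}^{-1}).$$
Ties have probability zero. The case $v=1$ is exact posterior sampling for a standard Gaussian prior.

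## 3 LINEAR REGRET

**Theorem 1.** *For every $v>0$ there exist $d$, $M$, action sets $\mathcal A^1,\dots,\mathcal A^M$, a unit vector $\theta$ and $c>0$ such that Thompson sampling with inflation $v$ satisfies*
$$R_\theta(n)\ge cn\qquad\text{for all }n\ge1 .$$
*Moreover, with probability at least $c$, we have both $\liminf_n\frac1n\sum_{t\le n}\Delta_t\ge\frac1{3M}$ and $\|\hat\theta_t-\theta\|_2\ge1$ for all large $t$.*

The action sets in Theorem 1 are infinite. Restricting to finite sets, as in [6], does not rescue the worst case.

**Corollary 2.** *With $v,d,M,\theta$ as above, there is $c'>0$ such that for every $n$ there are finite action sets on which $R_\theta(n)\ge c'n$.*

**Remark.** The instance is learnable. Optimism has regret $\tilde O(d\sqrt n)$ on it [1].

**Remark.** The dimension depends on $v$ but not on $n$. There is no conflict with [2, 4], where $v$ grows with $d$ and $n$, or with Bayesian bounds, which average over $\theta$.

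## 4 THE CONSTRUCTION

### 4.1 Instance

The parameter has two shared coordinates $b,\kappa$, and two private coordinates $\alpha,y$ for each of $M-2$ *blocks*. The true parameter is $\theta=e_\kappa$. Each block is a context, and there are two further contexts:

- the *calibration* context, with action set $\{e_\kappa\}$;
- the *target* context, with action set $\{0,\,(e_\kappa-2e_b)/3\}$.

In the target context the second action is better by $1/3$. It is rejected whenever $\tilde b>\tilde\kappa/2$.

A block has a *bias* $h\ge0$. Fix a small $\delta>0$ and put
$$\Gamma=\frac1{100\delta},\qquad T=\delta^{-5/2},\qquad \rho_k=\delta^2e^{-k(T+1/\delta)} .$$
Consider the binary tree of intervals with root $[0,1]$, in which the node $[a,a+\ell]$ has children $[a,a+\delta\ell]$ and $[a+\ell-\delta\ell,a+\ell]$. A node $[a,a+\ell]$ of depth $k$ carries four *switches*.

| switch $i$ | anchor $a_i$ | offset $g_i$ | slope $\rho(i)$ |
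|---|---|---|---|
| outer left | $a$ | $-\Gamma\ell$ | $\rho_k$ |
| inner left | $a+\delta\ell$ | $\ell/4$ | $e^{-T}\rho_k$ |
| inner right | $a+\ell-\delta\ell$ | $-\ell/4$ | $e^{-T}\rho_k$ |
| outer right | $a+\ell$ | $(\Gamma+\frac12)\ell$ | $e^{-h\Gamma/v}\rho_k$ |

The action set of the block is
$$\Big\{\tfrac12e_\alpha+\sum_{i\in\mathcal S}\rho(i)\,(e_y-a_ie_b-g_ie_\kappa):\ \mathcal S\text{ a set of switches}\Big\}.$$
It is compact and lies in the unit ball. Thompson sampling turns switch $i$ on exactly when $\tilde y$ exceeds the *threshold* $\tilde b a_i+\tilde\kappa g_i$.

To choose the biases, let $\beta_\pm=b/2\mp1/4$ for $b\in[1,2]$ and define
$$\Lambda^-_h=e^{-2\beta_-h}\frac{\beta_+}{b\beta_-}\Big(h+\frac1{2b}\Big),\qquad \Lambda^+_h=e^{-2\beta_-h}\frac{\beta_-}{2b^2\beta_+},$$
$$\Lambda_h(b)=\Lambda_h^-+\Lambda_h^+,\qquad \Upsilon_h(b)=\tfrac12(\Lambda_h^--\Lambda_h^+).$$
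Then $\Upsilon_0<0$. As $h\to\infty$, we have $\Upsilon_h(1)\sim\frac16he^{-3h/2}$ and $\Upsilon_h(2)\sim\frac3{20}he^{-5h/2}$. So we can fix $h$ and positive integers $M_0,M_1$ with
$$M_0\Upsilon_0(1)+M_1\Upsilon_h(1)>0>M_0\Upsilon_0(2)+M_1\Upsilon_h(2).\tag{1}$$
We use blocks of bias $0$ and of bias $h$ in the proportion $M_0:M_1$. We then take $\delta$ small, and finally take the number of blocks large.

### 4.2 Proof Sketch

With positive probability the algorithm starts out believing that $b\approx3/2$. We show that this belief sustains itself.

**A race at every node.** Observing a switch both on and off pulls the estimate of $y$ towards $\hat b$ times its anchor. While the estimate is near a node, the sample occasionally crosses one of the two outer thresholds. The side currently favoured by the noise is crossed far more often, and so becomes more favoured still. One side wins, and the process continues in that child.

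**The race creates evidence for the wrong value.** Up to small errors $\hat b=S/\lambda$, where $\lambda$ is the information about $b$. Only observations on the losing side of a race contribute to $S$ and $\lambda$, and their noise is selected by the fact that they lost. On average a race adds $\Lambda_h(\hat b)$ to $\lambda$ and $\Upsilon_h(\hat b)$ to $S-\hat b\lambda$. By (1), $\hat b$ stays in $[1,2]$.

**The target is abandoned.** Each block runs order $\log t$ races by time $t$. With enough blocks, $\lambda$ exceeds a large multiple of $\log t$. The probabilities of playing the better target action are then summable.

**Recovery.** Races sometimes run late or are overturned. The inner switches settle late races. After any other disruption we restart the analysis at the parent node, where the disruption is small. We show that the process returns to its normal state at a cost that is rarely incurred and has bounded moments.

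## 5 DISCUSSION

Exact Thompson sampling is not a no-regret algorithm for stochastic linear contextual bandits, even in fixed dimension. Our dimension is large and our failure probability is tiny, so the result says little about typical performance. The proof uses several contexts to keep the blocks apart, and it does not give linear regret for a single context. It would be interesting to settle that case, to find the smallest dimension in which learning can fail, and to know whether the failure probability can approach one.

---

# Supplement

Section A proves the main results from three lemmas, which are proved in Section B. Section C contains supporting lemmas.

Constants $C,c>0$ depend only on $v$ and $h$, and may change from line to line. We put $\varepsilon=\delta^{1/100}$. The analysis starts at a depth $k_0$, chosen after all other parameters and as large as needed. The symbol $o(1)$ refers to $\delta\to0$.

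## A Proofs of the Main Results

### A.1 The state of one block

Fix a block, and let $1_i$ indicate that switch $i$ is on. Put
$$u=\sum_i\rho(i)1_i,\qquad x=\sum_i\rho(i)a_i1_i,\qquad z=\sum_i\rho(i)g_i1_i .$$
The residual of a round at a candidate parameter is $\eta+bx+(\kappa-1)z-\alpha/2-uy$.

We regard $u,x,z,\eta$ as vectors with one *row* for each round of the block. The prior on $\alpha$ is represented by four extra rows with all switches off and $\eta=0$. Let $n$ be the number of rows, and let $B_n$ be the sum of their noise variables. With $P$ the projection onto $\operatorname{span}\{1,u\}$, define
$$\lambda=\|x-Px\|^2,\qquad S=-\langle x-Px,\eta\rangle .$$
Given $(\tilde b,\tilde\kappa)$,
$$\tilde y\sim\mathcal N\Big(\frac{[u,\ \eta+\tilde bx+(\tilde\kappa-1)z]}{1+[u]},\ \frac v{1+[u]}\Big).\tag{2}$$

We only consider rounds with $\tilde b\in[0.8,3]$ and $|\tilde\kappa-1|\le0.01$. The thresholds then have a fixed order. At each node it is: outer left, left subtree, inner left, inner right, right subtree, outer right. Anchors are nondecreasing in this order. The indicators $1_i$ are nested, so $[1_i,1_j]\ge0$. Two facts will be used repeatedly.

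**(F1)** If $f=\sum_i f_i\rho(i)1_i$ with $|f_i|\le1$, then $[f]\le[u]$.

**(F2)** If $f$ vanishes on at least half of a set of rows, then $\sum f^2\le2[f]$, where the sum is over that set.

**The frame of a node.** Let $J=[a,a+\ell]$ be a node. Its *middle action* has on exactly the switches up to and including its inner left one. A row *crosses* a switch if it differs there from the middle action.

In the frame of $J$, we subtract the middle action's values from $u$ and $x$, and then replace $(u,x)$ by $(\ell u,\,x-au)$. The sample becomes $(\tilde y-\tilde ba)/\ell$. Now $J=[0,1]$, slopes are multiplied by $\ell$, and $\lambda,S$ are unchanged.

In this frame, let $s_l,s_r$ be the outer slopes of $J$, $s$ its inner slope, and $s_p$ the inner slope of its parent. Thus
$$s=e^{-T}s_l,\qquad s_r=e^{-h\Gamma/v}s_l,\qquad s_p=e^{1/\delta}s_l .$$
The slopes in the subtree of either child sum to at most $3e^{-1/\delta}s$.

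Write $u=u_+-u_-$ for the positive and negative parts of $u$. A row is *outer* if it crosses an outer switch of $J$. Let $u^o$ be the part of $u$ due to these two switches and to switches outside the subtree of $J$. Then $|u-u^o|\le2s$.

A switch is *foreign* if its anchor lies outside $J$. Its *range* is the length of the smallest ancestor of $J$ that contains the anchor. For each row, let $r$ be the sum of slope times range over the foreign switches it crosses. This product does not depend on the frame. If $r>0$ then $|u|\ge s_p$. Define
$$I=[u],\quad N=[u,\eta],\quad A_\pm=\sum u_\pm^2,\quad U=\frac1n\sum|u|,$$
$$Q=\sum r\,(|u|+U),\qquad \Omega=\sum u^2+ns_l^2 .$$

Moving foreign anchors to the nearest endpoint of $J$ gives $x=x^\circ+f$ with $|f|\le r$. Then $|[u,f]|\le Q$ and $0\le[u,x^\circ]\le I$. The moved anchors lie in $[0,\delta]$ on the left and in $[1-\delta,1]$ on the right. Hence
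$$\frac{[u,x]}I=\frac12+\frac{[u_+]-[u_-]}{2I}+O\Big(\delta+\frac QI\Big).\tag{3}$$

### A.2 Steps and episodes

Put $H=I/\delta^2$ and $H_0=\delta^{-0.6}$. The state at $J$ is **held** if $H\ge H_0$ and $Q+|N|\le\varepsilon I/\delta$. A held state is **fresh** if in addition
$$H\le2H_0,\quad \Omega\le\delta,\quad Q\le\delta^{0.9},\quad ns_p^2\ge\delta^{1.5},\quad |N|\le\varepsilon^{-2}\sqrt I,\quad |B_n|\le\varepsilon^{-1}\sqrt n .$$

An *episode* starts in a fresh state, with $n_*$ rows. It consists of one or more *steps* and ends when a step produces a fresh state.

A step starts in a held state. From now on $H$ denotes the value at the start of the step, and $m$ is the number of new rows. Let
$$I_1=\max(H_0,\delta H),\qquad I_2=\varepsilon^{-10}I_1,\qquad L=C_0(H^{0.01}+\varepsilon^{-1})+\delta\sqrt H,$$
where $C_0$ is a large absolute constant. During the step we monitor five conditions.

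- **(M1)** $Q\le3\varepsilon\delta H$ and $|N|\le\varepsilon\delta H+L\sqrt I$.
- **(M2)** $I\le I_2$.
- **(M3)** $s^2m\le\exp(H/\varepsilon^{11})$.
- **(M4)** At least half of the new rows are not outer, and $\sum_{\rm new}r^2\le1$.
- **(M5)** $\frac mn\max_{n-m\le n'\le n}(B_{n'}-B_{n_*})^2/n'\le H^{0.02}$.

At the first violation the step ends and we *go up* to the parent. Otherwise it ends as soon as
$$I\ge H_0\quad\text{and}\quad Q+|N|+\min(A_+,A_-)\le\varepsilon^3I,\tag{4}$$
and we *go down* to the child on the side with the larger $A_\pm$. These moves are only bookkeeping and do not affect the algorithm.

The *size* $Z$ of an episode is the sum of $H^6$ over its steps. Each episode has an index $K\ge k_0$ and a reference value $b_0\in[1,2]$. It is *aborted* if the next step would make $Z>K^{0.001}$, or if a new row has $|\eta|>K$. We assume:

**(A)** The episode starts at a depth in $[K/2,2K]$. In each round $\tilde b\in[0.8,3]$ and $|\tilde\kappa-1|\le\delta^{4K}$. Given the past, $|\tilde b-b_0|>K^{-1/4}$ has probability at most $e^{-K^{1/3}}$. Given $(\tilde b,\tilde\kappa)$, the law of $\tilde y$ is (2).

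Call a quantity *negligible* if it is at most $\exp(-H^c)$. Primes denote values after a move.

**Lemma 3 (Steps).** *Unless the episode is aborted, every step ends in a held state with $H'\le\delta^{-5}H$ and $\log_+\Omega'\le\log_+\Omega+H^5$. A step that goes down has $H'\le I_2$ and $\Omega'\le C\delta^2(\Omega+e^{H/\varepsilon^{11}})$. The conditional probability of going up without violating (M5) is negligible.*

**Lemma 4 (Normal steps).** *Suppose $H\le\delta^{-0.7}$. Outside an event of negligible conditional probability, a step that goes down has $\Omega'\le C\delta^2(\Omega+H_0)$, and ends in a fresh state if $\Omega\le1$.*

**Lemma 5 (Episodes).** *Conditionally on the past, an episode is aborted with probability at most $K^{-2}$. During the episode $\log n$ grows by at most $\delta^{-C}K^{0.001}$. The maximal changes of the depth $k$, of $\lambda$ and of $S$ have fourth moments at most $\delta^{-C}$. Uniformly in $b_0$,*
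$$\mathbb E\Delta k=1+o(1),\quad \mathbb E\Delta\lambda=\Lambda_h(b_0)+o(1),\quad \mathbb E[\Delta S-b_0\Delta\lambda]=\Upsilon_h(b_0)+o(1).$$

### A.3 Proof of Theorem 1

Constants in $O(\cdot)$ in this subsection may depend on the instance, but not on $k_0$. Put $\varpi=2(T+1/\delta+\log(1/\delta))$ and $k(t)=(\log t)/\varpi$.

**Step One: initialisation.** Let $J$ be the leftmost node of depth $k_0$. Consider an initial history of length $t_0$ in which every context appears $n$ times, with $ns_p^2\approx6\delta^{1.4}$.

In each block, half of the rounds use the middle action of $J$ and half use that of its parent, all with arbitrarily small noise. Then $Q=0$ and $I\approx1.5\delta^{1.4}$, so the state at $J$ is fresh. In the target context, the nonzero action is played $(M-2)k_0$ times, with noise close to $-1$. All other noise is arbitrarily small.

Gaussian samples and noise have full support, so such histories have positive probability. We condition on one of them. Note that $k(t_0)=k_0+O(1)$.

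**Step Two: a modified process.** After $t_0$, the $j$th episode of each block is given the index $K=k_0+j$. Its reference value $b_0$ is the projection onto $[1,2]$ of $\hat b$ at its start.

We draw $(\tilde b,\tilde\kappa)$ as Thompson sampling does, but replace it by $(b_0,1)$ if its law or its value violates (A). In the target context we always play $0$. We stop if an episode aborts or starts at a depth outside $[K/2,2K]$.

Lemma 5 applies to this process by construction. We show that, with probability tending to one as $k_0\to\infty$, it never stops and coincides with Thompson sampling.

**Step Three: sums over episodes.** By Lemma 5 and the martingale maximal inequality, the following hold with probability tending to one.

- No episode aborts.
- In each block, the partial sums of $\Delta k$, $\Delta\lambda$ and $\Delta S$ are within $K^{2/3}$ of the sums of their conditional means.
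- Fluctuations within an episode are at most $K^{2/3}$.
- Each context has appeared at least $t/(2M)$ times by every time $t\ge t_0$.

In particular, all starting depths are admissible. In a fresh state of depth $k$ we have $\log n=\varpi k+O(1)$. So between times $t'<t$, each block completes
$$(1+o(1))(k(t)-k(t'))+O(k(t)^{2/3})\tag{5}$$
episodes.

Eliminate the private coordinates from the least-squares problem. The equation for $b$ becomes
$$\lambda^{\rm tot}\hat b+\lambda_{b\kappa}(\hat\kappa-1)=S^{\rm tot}.$$
Here $\lambda^{\rm tot}$ and $S^{\rm tot}$ are the sums of $\lambda$ and $S$ over the blocks, plus the initial target contributions, plus $O(1)$ from the prior. The target contributions are $\frac49(M-2)k_0$ and about $\frac23(M-2)k_0$. So initially $\hat b\approx3/2$. By (5) and Lemma 5,
$$\lambda^{\rm tot}_t\ge c_1(M-2)k(t),\tag{6}$$
where $c_1>0$ depends only on $h$. We choose the number of blocks so that $c_1(M-2)\ge1000v\varpi$.

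The self-normalised bound [1] states that, with probability at least $1-\gamma$, for all $t>t_0$,
$$\Big\|\sum_{t_0<\tau\le t}X_\tau\eta_\tau\Big\|_{G_t^{-1}}^2\le\log\frac{\det G_t}{\det G_{t_0}}+2\log\frac1\gamma .$$
Take $\gamma=1/t_0$. The initial noise has squared norm $O(k_0)$, so $\|\hat\theta_t-\theta\|^2_{G_t}=O(\log t)$. The calibration context then gives $|\hat\kappa-1|=O(\sqrt{(\log t)/t})$.

By (F1), $|\lambda_{b\kappa}|=O(\delta^{-3k(t)})\le t^{1/10}$. Thus $\hat b=S^{\rm tot}/\lambda^{\rm tot}+O(t^{-1/3})$, and $\tilde b$ has variance at most $2v/\lambda^{\rm tot}$.

**Step Four: the belief stays in $[1,2]$.** By (1) and continuity, there is a constant $\omega>0$ with the following property, once $\delta$ is small. Suppose all reference values lie in $[1,1+3\omega]$. Then one episode from each block has a positive total expected increment of $S-(1+2\omega)\lambda$, with a margin that absorbs the $o(1)$ in (5).

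Suppose $t$ is the first time that $\hat b\le1+\omega$. Let $t'$ be the last earlier time with $\hat b\ge1+3\omega$. By (6), the quantity $S^{\rm tot}-(1+2\omega)\lambda^{\rm tot}$ falls by at least a constant times $k(t)$ between $t'$ and $t$. By Step Three it falls by at most $O(k(t)^{2/3})$. This is a contradiction for large $k_0$. The second inequality in (1) gives $\hat b\le2$ in the same way.

**Step Five: no modification occurs.** During any one episode, Step Three shows that $S^{\rm tot}$ and $\lambda^{\rm tot}$ change by $O(K^{2/3})$. So $|\hat b-b_0|=O(K^{-1/3})$, and by (6) the law of $\tilde b$ satisfies (A).

Again by (6), the event $\tilde b\notin[0.8,3]$ has conditional probability at most $t^{-2}$ in round $t$. So does the event $|\tilde\kappa-1|>t^{-1/3}$, and $t^{-1/3}\le\delta^{4K}$. These probabilities have a vanishing sum over $t>t_0$. When neither event occurs, Thompson sampling itself plays $0$ in the target context.

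Thus, with positive probability, $\hat b\ge1$ and the better target action is never played after $t_0$. The strong law for the contexts gives the pathwise claim. Fatou's lemma and $R_\theta(1)>0$ give $R_\theta(n)\ge cn$. ∎

### A.4 Proof of Corollary 2

On the event just constructed, every block action corresponds to a gap between consecutive thresholds. This holds almost surely, because thresholds accumulate only on a Lebesgue null set. There are countably many such gaps.

So for each $n$ there are finite subsets of the block action sets that contain the first $n$ actions on at least half of this event, in probability. On that part, Thompson sampling restricted to the subsets makes the same choices. The target context is unchanged, and it alone contributes regret $c'n$. ∎

## B Proofs of the Main Lemmas

In this section "with high probability" (w.h.p.) means outside an event of negligible conditional probability. Estimates are claimed until the end of the step, so (M1)–(M5) may be used in the preceding rounds. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the past.

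By (A) and (2), in the frame of $J$ the sample is Gaussian with mean and variance
$$p=\frac{\tilde b[u,x]+N}I,\qquad \frac vI,$$
and the thresholds are $\tilde ba_i+g_i$. The errors in these statements are $O(\delta^{K/3})$. All slopes are at most $\delta^{K/3}$, and $H\le K^{0.001}$. For large $k_0$, these errors and the effect of a single row therefore do not affect any estimate below.

For the standard normal distribution function $\Phi$ and $0\le w\le w'$, we use
$$\Phi(-w)\asymp\frac{e^{-w^2/2}}{1+w},\qquad \Phi(-w')\le e^{-(w'^2-w^2)/2}\,\Phi(-w).\tag{7}$$

Let $F_t=\mathbb E_t\Delta I$ be the *flow* of information. If a switch of slope $s_i$ is crossed with probability $\pi_i$, nestedness gives
$$F_t\ge\tfrac12s_i^2\pi_i(1-\pi_i).\tag{8}$$
By Lemma 6(b) and (M2), a nonnegative quantity whose conditional mean is a negligible multiple of $F_t$ has a negligible sum w.h.p.

### B.1 Proof of Lemma 3

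From (M1) and $I\ge\delta^2H$ we obtain
$$Q+|N|\le\frac I{1000\delta},\qquad (Q+|N|)^2\le HI,\qquad Q+|N|\le I_1+\varepsilon^{20}I\ \text{ if }I\ge I_1 .\tag{9}$$
The mean $p$ is within $3(Q+|N|)/I$ of $[0,\tilde b]$. Condition (M5) and freshness at the start of the episode give
$$\frac{|B_{n'}|}{\sqrt{n'}}\le\frac L{C_0}\sqrt{\frac nm}\qquad(n-m\le n'\le n).\tag{10}$$

**Step One: the moves.** We compute in the units of $J$. Suppose we go down to the right; the left is symmetric. Switches anchored in the left child become foreign, so $r'\le r+u_-$. The middle action moves by at most $2s$, and $|u|\ge s$ wherever $r'>0$. Hence
$$Q'\le5\Big(Q+A_-+U\sum u_-\Big),\qquad U\sum u_-\le A_-+|[u_+,u_-]|\le A_-+\sqrt{A_-I}.\tag{11}$$
By (4), $Q'+|N|\le\varepsilon I$. This is the condition for the child to be held, and $H'=I$.

If we go up, no switch becomes foreign and the middle action moves by at most $2s_p$. So $Q'\le5Q$. By (9), $Q'+|N|\le\varepsilon I/\delta^2$, so the parent is held, with $H'=I/\delta^4$.

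By (M4) and (F2), $\sum_{\rm new}(u^o)^2\le2I$. Hence $\sum_{\rm new}u^2\le4I+8s^2m$. Together with (M3), this gives both bounds on $\Omega'$.

**Step Two: (M4) and the bound on $Q$.** The mean $p$ is within $0.003/\delta$ of $[0,\tilde b]$. The distances from this interval to the thresholds are as follows.

- The outer switches of $J$ are at distance at least $0.01/\delta$.
- One inner switch of the parent is at distance $0.25/\delta$, and the other is at distance at least $0.54/\delta$.
- Any other switch of the ancestor $j$ generations up is at distance at least $\delta^{-\max(j,2)}/200$.

A row that crosses no switch of an ancestor more than $j$ generations up has $|u|\le e^{2jT}s_p$ and $r\le\delta^{-j}|u|$. Also $r=0$ unless the row crosses the farther inner switch of the parent or a switch of the last kind.

Note that $I/\delta^4\gg T$. Applying (7), and (8) to the nearer inner switch of the parent, gives
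$$\mathbb P_t(\text{outer})+\mathbb E_t(u^o)^2/s_p^2\le e^{-cI/\delta^2},\qquad \mathbb E_t(r^2+r|u|)\le e^{-cH}F_t .\tag{12}$$
By Lemma 6(b,c), w.h.p. (M4) holds, $\sum_{\rm new}|u^o|\le ms_p/2$, and $\sum_{\rm new}(r^2+r|u|)$ is negligible.

So $U$ grows by at most $s_p$, and the contribution of the old rows to $Q$ at most doubles. Both $u^o_+$ and $u^o_-$ vanish on at least $m/2$ rows. By (F1), their means are therefore at most $\sqrt{2I/m}$. Hence
$$U\sum_{\rm new}r\le\sum_{\rm new}r|u|+\Big(8I\sum_{\rm new}r^2\Big)^{1/2},$$
which is negligible. This proves the bound on $Q$ in (M1).

**Step Three: (M3).** By (9), and (8) for an inner switch, $F_t\ge s^2e^{-C(I_2+H)}$. Since $I_2\le H/\varepsilon^{10}$, Lemma 6(b) gives (M3) w.h.p.

**Step Four: the bound on $N$.** A subscript $0$ refers to the start of the step. For any number $u^*$,
$$N-N_0=\sum_{\rm new}(u-u^*)\eta+(\bar u_0-u^*)B_{n_0}-(\bar u-u^*)B_n .\tag{13}$$
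If $m\le n_0$, take $u^*=\bar u_0$. Then $n(\bar u-u^*)^2\le Im/n_0$.

If $m>n_0$, at least $n/4$ rows are not outer, so one of them has $n(u-\bar u)^2\le4I$. Ignore the switches more than $j=\lceil2+H/(\varepsilon^{11}T)\rceil$ generations below $J$. By (M3), this changes the value of that row by at most $\sqrt{I/n}$. The resulting $u^*$ belongs to a set of at most $C2^j$ numbers, fixed at the start of the step.

In both cases $\sum(u-u^*)^2\le10I$. By (10), the last two terms of (13) total at most $L\sqrt I/2$. For the first term, apply Lemma 6(a) with a union bound over $u^*$ and over the $O(\log(1/\delta))$ dyadic ranges of $I$. Since $j=o(L^2)$, w.h.p. that term is also at most $L\sqrt I/2$. This proves (M1).

For later use, call a time *settled* if $(\sum|u|)^2/m$ is negligible and $s_p^2m\ge1$. By (10) and $\sum r\le Q/s_p$, at settled times
$$I=\sum u^2,\qquad [u,x]=\sum ux,\qquad N=\sum u\eta\qquad\text{up to negligible errors.}\tag{14}$$

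**Step Five: (M2).** We show that (4) holds before $I$ exceeds $I_2$. Let $t_1$ be the first time that $I\ge I_1$.

After $t_1$ we have $p=O(1)$, so $F_t\ge s^2e^{-CI}$. Since $I/\delta^2\gg T$, (12) shows that w.h.p. the outer rows after $t_1$ have negligible $\sum u^2$. Let $O=\sum(u^o)^2$ at time $t_1$. Let $n_\pm$ count the rows with $u_\pm>0$, and let $n_c$ count those with $u=0$.

*Case 1: $O\ge\varepsilon^{-5}I_1$.* Suppose $n_-\le n/2$ at $t_1$; the other case is symmetric. Then $A_-\le2I\approx2I_1$ by (F2), so $\sum(u^o_+)^2\ge O/2$.

While $I\le2\varepsilon^{-4}I_1$, (F2) forces more than half of all rows to cross the outer right switch. By (F1), at most $2I/s_r^2$ rows fail to cross it. As $s^2/s_r^2\le e^{-T}$, we keep $A_-\le3I_1$. By (9), condition (4) holds when $I$ reaches $\varepsilon^{-4}I_1$.

*Case 2: $O<\varepsilon^{-5}I_1=\varepsilon^5I_2$.* Suppose $I$ reaches $I_2$ without (4). Then $\min(A_+,A_-)\ge\varepsilon^3I_2/2$ at that time.

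Put $\mu=s^2\min(n_+,n_-)$ and $w=\varepsilon^4I_2$. We have $\mu\le2I$ and $\min(A_+,A_-)\le3\mu+2O+1$. So $\mu$ passes through $[w,2w]$ after $t_1$. From then on $I\ge w/2$, and $O$, $Q$, $|N|$ are all $o(w)$.

Suppose $n_-\le n_+$ during this passage. Let $v_\pm=s^2n_\pm(n-n_\pm)/n$. Then
$$v_+-v_-=s^2n_c(n_+-n_-)/n\ge0,\qquad [u_+]\ge v_+,\qquad [u_-]\le v_-+o(I).$$
By (3), $p\ge\tilde b/2-o(1)$. By (7), a row with $u<0$ is then less likely than a row with $u=0$ by a factor $e^{-cI}$. The same holds with the sides exchanged.

By Lemma 6(b), w.h.p. at least $e^{cw}/s^2$ new rows with $u=0$ occur before $\mu$ reaches $2w$. Since $v_\pm\le I$, the count $n_c$ is from then on the largest of the three. Hence $A_\pm\le2I$ and $\sum|u|\le4I/s$, so all later times are settled.

Let $D=b_0[u,x]+N-b_0I/2$. By (14), up to a negligible total, the increments of $D$ are
$$u\eta\pm(b_0/2+O(\delta))u^2,$$
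where $\pm$ is the sign of $u$. The inner thresholds are symmetric about $\tilde b/2$. By (7) and (A), the side opposite to the sign of $D$ is less likely than the other side by a factor at most $Ce^{-c|D|}$.

Apply Lemma 7, starting when $\mu$ reaches $2w$. Once $\sum u^2$ has grown by $w$, w.h.p. $|D|\ge cw$ for the rest of the step, with a constant sign. The opposite side then gains only a negligible amount. At the moment when $\sum u^2$ has grown by $w$,
$$\min(A_+,A_-)\le8w,\qquad D=\tfrac{b_0}2(A_+-A_-)+o(w).$$
So the side opposite to the sign of $D$ keeps $A_\pm\le9w$. This contradicts $\min(A_+,A_-)\ge\varepsilon^3I_2/2$. ∎

### B.2 Proof of Lemma 4

Here $L\le C/\varepsilon$ and $Q\le\delta^{0.3}$, and $\Omega$ denotes the initial value. If $\Omega>\exp(\delta^{-0.9})$, the claim follows from Lemma 3, so assume otherwise. Let $t_a$ and $t_b$ be the first times that $I\ge\delta^{1/2}$ and $I\ge\delta^{-0.4}$.

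**Step One: only the outer switches matter before $t_b$.** Until $t_b$, (8) gives $F_t\ge s_r^2e^{-C\delta^{-2.4}}\ge s^2e^T$. So w.h.p. $s^2n$ is negligible at $t_b$, and so is $\|u-u^o\|$.

After $t_a$, compare the distances listed in Step Two of Section B.1. Rows that cross a switch of the parent have negligible $\sum(u^2+r^2)$ w.h.p. The remaining outer rows have $u^o=-s_l$ or $u^o=s_r$.

Let $t_c$ be the first time from $t_a$ on at which $ms_l^2\ge\exp(\delta^{-1.2})$. By (12), the outer rows between $t_a$ and $t_c$ have negligible $\sum u^2$. By (F2) at $t_a$, we therefore have $\min(A_+,A_-)\le1$ at time $\min(t_b,t_c)$. Moreover $\sum|u^o|\le(\Omega+2I)/s_r$, so all times between $t_c$ and $t_b$ are settled.

**Step Two: the race.** Evaluate $\beta_\pm$ at $b_0$, and now let
$$D=b_0[u,x]+N-\beta_-I-h .$$
Between $t_c$ and $t_b$, up to a negligible total, a right outer row adds $s_r\eta+\beta_+s_r^2$ to $D$. A left outer row adds $-s_l\eta-\beta_-s_l^2$.

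The outer thresholds are at distance $\Gamma+\beta_-$ on either side of $\beta_-$. By (7) and (A), the probabilities $\pi_r,\pi_l$ of crossing them satisfy
$$\frac{s_r^2\pi_r}{s_l^2\pi_l}=\exp\Big(\frac2v(\Gamma+\beta_-)D+O(1)\Big).\tag{15}$$
So Lemma 7 applies. Once $\sum u^2$ has grown by $\delta^{-0.05}$ after $t_c$, w.h.p. the sign of $D$ is fixed, and the opposite side gains a negligible amount. In addition,
$$D=\beta_+A_+-\beta_-A_-+O(1+\delta I+L\sqrt I).$$
Together with Step One, this gives $\min(A_+,A_-)\le C\delta^{-0.05}$ at $t_b$.

**Step Three: after the race.** Say the minimum is $A_-$; the other case is the same. While $A_-\le\delta^{-0.06}$, equation (3) gives $p=\tilde b+o(1)$.

We now compare flows using (7) and (8). The outer left switch is negligible relative to the outer right one, because $\Gamma I\gg1/\delta$ and $\tilde b>1/2$. The inner left switch is negligible relative to the inner right one. Hence w.h.p. $A_-$ grows negligibly, and the step goes down to the right as soon as $I\ge H_0$.

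By Lemma 6(c), w.h.p. at least half of the rows after $t_b$ cross the inner right switch. By (F2), at most $2I/s^2$ of these rows do not. Slopes within the child are at most $e^{-1/\delta}s$, and $e^{-2/\delta}s^2n$ is negligible by (M3). Summing the squared deviations from the child's middle action gives $\Omega'\le C\delta^2(\Omega+H_0)$.

**Step Four: freshness.** Let $\Omega\le1$. As in Step Five of Section B.1, outer rows are negligible once $I\ge\delta^{-0.55}$. So $\sum(u^o)^2=o(H_0)$ at the end of the step.

Since $I\ge H_0$, it follows that $s^2n\ge cH_0$. This gives $n(s_p')^2=\delta^2s^2n\ge\delta^{1.5}$. It also gives $U\le2s+\sum(u^o)^2/(s_rn)\le3s$, so $U\sum u_-\le3A_-$. By (11), $Q'\le C\delta^{0.95}$ in the frame of the child.

The bounds on $H'$ and $\Omega'$ were shown above, and the bound on $N'$ follows from (M1). Finally, $n$ has grown by a factor of at least $4$, so (M5) gives $|B_n|\le\varepsilon^{-1}\sqrt n$. ∎

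### B.3 Proof of Lemma 5: Moment Bounds

Call a step *good* if it goes down and, when $H\le\delta^{-0.7}$, satisfies the conclusions of Lemma 4. Otherwise call it *bad*. If the first step is good, it is the whole episode. Let $Z^*=Z$ if the first step is bad, and $Z^*=0$ otherwise.

**Step One: bad steps pay for the episode.** Let $\Psi=0$ in fresh states. In other states let
$$\Psi=1+\lceil\log_+\Omega\rceil+H^6\,\mathbf 1\{H>\delta^{-0.7}\}.$$
By Lemmas 3 and 4, a good step from a state that is not fresh lowers $\Psi$ by at least $\delta^5H^6$. A bad step raises it by at most $\delta^{-C}H^6$. So if the first step is bad, every initial segment of the episode satisfies
$$\sum_iH_i^6\le\delta^{-C}\sum_{i\text{ bad}}H_i^6 .\tag{16}$$
By (M3) and $n_*s_p^2\ge\delta^{1.5}$, the quantity $\log(n/n_*)$ is at most $\delta^{-C}$ times the size of the segment.

**Step Two: the tail of the size.** Let $\xi_i=H_i^6$ if step $i$ is bad without violating (M5), and $\xi_i=0$ otherwise. By Lemmas 3 and 4, each fixed conditional moment of $\xi_i$ is at most $e^{-\delta^{-c}}$.

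For (M5), consider the windows $[2^jn_*,2^{j+1}n_*]$. Let $\zeta_j$ be the maximum of $|B_{n'}-B_{2^jn_*}|/\sqrt{2^jn_*}$ over window $j$. These variables are independent and have Gaussian tails. On window $j$,
$$|B_{n'}-B_{n_*}|/\sqrt{n'}\le E_j:=\sum_{i\le j}2^{-(j-i)/2}\zeta_i .$$
Suppose a step violates (M5), with the maximum attained in window $j$. Then $H^6\le(m/n)\,\phi(E_j)$, where $\phi(w)=\max(0,2w-H_0^{0.01})^{600}$.

The ratios $m/n$ of the steps that meet a given window sum to at most $3$. By convexity, such steps contribute at most $3\sum_j\phi(4\zeta_j)$ to the right side of (16). Each fixed moment of $\phi(4\zeta_j)$ is at most $e^{-\delta^{-c}}$.

Let $w\ge1$, and suppose $Z^*>w$. Stop when the size first exceeds $w$. It is then at most $\delta^{-C}w$, so
$$\delta^Cw\le\sum_{i\le w+1}\xi_i+3\sum_{j\le\delta^{-C}w}\phi(4\zeta_j).$$
The conditional means on the right sum to less than half of the left side.

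Burkholder's inequality [7] bounds the $L^q$ norm of the maximum of a martingale by $C_q$ times the $L^{q}$ norm of the square root of its quadratic variation. Taking $q=6000$ gives
$$\mathbb P(Z^*>w)\le e^{-\delta^{-c}}w^{-3000}.\tag{17}$$
An episode has $e^{O(K)}$ rows, so $|\eta|>K$ is very unlikely. The claims on abortion, on $\log n$ and on the depth follow.

**Step Three: the changes of $\lambda$ and $S$.** Let $P_*$ be the projection at the start of the episode, and $r_*$ the value of $r$ at that time. If $|f|\le r_*$, freshness gives
$$\|P_*f\|^2\le\frac{Q^2}{ns_p^2}+\frac{Q^2}I\le2\delta^{0.3},\qquad \|P_*\eta\|^2\le2\varepsilon^{-4}.\tag{18}$$

Each step adds to $r$ its new rows, of norm at most $2$ by (M4). If it goes down, it also adds a vector of norm at most $\sqrt I$. So at all times $r\le r_*+r_1$, where $r_*$ is supported on the old rows and $\|r_1\|\le CZ$.

At any time, $x$ differs by an element of $\operatorname{span}\{1,u\}$ from $y=x^\circ-\overline{x^\circ}+f$, where $[x^\circ]\le I$ and $|f|\le r$. Therefore
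$$0\le\Delta\lambda\le\sum_{\rm new}y^2+\|P_*y\|^2\le CZ^2 .$$

For $S$, let $\hat x$ and $\hat\eta$ be the least-squares predictions of $x$ and $\eta$ for a new row. Let $\sigma^2$ be the leverage of that row with respect to the previous rows. The recursive least-squares identities for one row are
$$\Delta\lambda=\frac{(x-\hat x)^2}{1+\sigma^2},\qquad \Delta S=-\frac{(x-\hat x)(\eta-\hat\eta)}{1+\sigma^2},\qquad \Delta\|P\eta\|^2=\frac{\sigma^2\eta^2+2\eta\hat\eta-\hat\eta^2}{1+\sigma^2}.$$
The sum of $\sigma^2/(1+\sigma^2)$ over the episode is at most the growth of the logarithm of the Gram determinant of $(1,u)$, taken in a fixed frame. This is at most $\delta^{-C}Z$.

The third identity, (17), (18) and Burkholder's inequality now bound the eighth moment of $\sum\hat\eta^2/(1+\sigma^2)$ by $\delta^{-C}$. The second identity, Burkholder's inequality and Cauchy–Schwarz give the fourth moment bound for the maximal change of $S$.

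In particular, any event of probability at most $e^{-\delta^{-c}}$ contributes $o(1)$ to the three expectations in the lemma. This includes the event that the first step is bad. Hence $\mathbb E\Delta k=1+o(1)$.

### B.4 Proof of Lemma 5: The Expected Increments

It remains to analyse a good step from a fresh state. We use the notation of Section B.2. At time $t_c$ we have $\sum u^2=O(\delta^{1/2})$, so $D=-h+O(\delta^{0.2})$ by (M1).

**Step One: a Brownian description.** By (15), outer rows on the side opposite to the sign of $D$, taken while $|D|\ge\delta^{0.2}$, have negligible $\sum u^2$ and $\sum u\eta$ w.h.p. Discard them.

Let $I_\pm$ be the sum of $(u^o)^2$ over the remaining outer rows on each side between $t_c$ and $t_b$. Their sums of $u^o\eta$ can be written as $W_\pm(I_\pm)$, for independent standard Brownian motions $W_\pm$. Put
$$V_-(w)=-h+W_-(w)-\beta_-w,\qquad V_+(w)=W_+(w)+\beta_+w .$$
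Then $D=V_-(I_-)+V_+(I_+)+O(\delta^{0.2})$. So for some $\gamma=O(\delta^{0.2})$, left rows occur only when $V_-+V_+\le\gamma$, and right rows only when $V_-+V_+\ge-\gamma$.

Let $Z_-=\sup V_-$ and $Z_+=-\inf V_+$. Then $Z_-+h$ and $Z_+$ are independent exponential variables, with rates $2\beta_-$ and $2\beta_+$.

Suppose $Z_->Z_++3\gamma$. The first rule stops $I_-$ before $V_-$ reaches $Z_++2\gamma$. So the right side wins. With probability $1-o(1)$, $I_+$ passes the time at which $V_+$ is minimal. By the second rule, this requires $V_-$ to have reached $Z_+-2\gamma$. Hence $I_-$ differs by $o(1)$ in probability from the first time that $V_-$ hits $Z_+$.

Symmetrically, if $Z_-<Z_+$ the left side wins. In that case $I_+$ differs by $o(1)$ in probability from the first time that $V_+$ falls to $-\max(Z_-,0)$.

By Lemma 7, outside an event of negligible probability, the losing side's $I_\pm$ has an exponential tail that is uniform in $\delta$. So these approximations also hold in mean, as do those for $W_\pm(I_\pm)$. They are uniform in $b_0$ by compactness.

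**Step Two: the increments.** Suppose the right side wins. Let $y$ equal $x-u$ plus the constant that makes it vanish on the middle action of the right child. Then
$$\lambda=\|y\|^2-\|Py\|^2,\qquad S=-\langle y,\eta\rangle+\langle Py,P\eta\rangle .$$
The states at both ends of the step are fresh. At both ends, (18) and $\Omega\le\delta$ give $\|Py\|^2=O(\delta^{0.3})$ and $\|P\eta\|=O(\delta^{-0.02})$.

On the new rows, $y$ equals $s_l$ on the rows counted by $I_-$ and $0$ elsewhere, up to a remainder of squared norm $O(\delta^{1/2})$. Indeed:

- the rows before $t_c$ contribute $O(\delta^{1/2})$;
- the outer right switch has anchor $1$ and contributes nothing;
- the inner right switch and the right subtree have anchors within $\delta$ of $1$, and contribute $O(\delta^2H_0)$;
- all other contributions are negligible by Section B.2.

Apply Lemma 6(a) to the remainder, once for each possible winner. We obtain $\Delta\lambda=I_-+o(1)$ and $\Delta S=W_-(I_-)+o(1)$. If the left side wins, the same argument with $x$ in place of $x-u$ gives $\Delta\lambda=I_++o(1)$ and $\Delta S=-W_+(I_+)+o(1)$.

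**Step Three: the means.** Consider a Brownian motion with drift $-\beta$, conditioned to rise by $w$. It does so in mean time $w/\beta$, and its driftless part then has mean $2w$.

The event $Z_->Z_+$ has probability $e^{-2\beta_-h}\beta_+/b_0$. Given this event, $Z_+$ has mean $1/(2b_0)$. It therefore contributes $\Lambda_h^-$ to $\mathbb E\Delta\lambda$ and $2\beta_-\Lambda^-_h$ to $\mathbb E\Delta S$.

The event $0<Z_-<Z_+$ has probability $e^{-2\beta_-h}\beta_-/b_0$. Given this event, $Z_-$ has mean $1/(2b_0)$. It contributes $\Lambda_h^+$ and $2\beta_+\Lambda_h^+$.

The event $Z_-\le0$ contributes nothing. Since $2\beta_\pm-b_0=\mp\frac12$, the lemma follows. ∎

## C Supporting Lemmas

**Lemma 6.** *The following hold for adapted sequences, possibly stopped.*

*(a) If $f_t$ is chosen before $\eta_t$, then*
$$\mathbb P\Big(\exists t:\ \sum_{\tau\le t}f_\tau^2\le V,\ \Big|\sum_{\tau\le t}f_\tau\eta_\tau\Big|\ge w\Big)\le2e^{-w^2/(2V)}.$$

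*(b) If $f_t,f_t'\ge0$, $\mathbb E_tf_t\le\gamma\,\mathbb E_tf_t'$ and $\sum f_t'\le V$, then $\mathbb P(\sum f_t\ge w)\le\gamma V/w$.*

*(c) If $f_t\ge0$ and $\mathbb E_tf_t^2\le\gamma\le1/16$, then $\mathbb P(\exists m:\sum_{t\le m}f_t>m/2)\le128\gamma$.*

*Proof.* Part (a) is the maximal inequality for the exponential martingale, and part (b) is Markov's inequality. For (c), the martingale $\sum(f_t-\mathbb E_tf_t)/t$ has second moment at most $2\gamma$. By summation by parts, the event forces its absolute value to exceed $1/8$. Kolmogorov's inequality finishes the proof. ∎

**Lemma 7.** *Let $D$ have increments $u_t\eta_t+d_tu_t^2$, where $(u_t,d_t)$ is drawn before $\eta_t$, $|d_t|\le3$, and $|u_t|$ is sufficiently small. Suppose that*
$$\operatorname{sign}(D)\,\mathbb E_t[d_tu_t^2]\ge c_1\mathbb E_tu_t^2\qquad\text{whenever }|D|\ge C_1 .$$
*Then for every $w>0$, with probability at least $1-Ce^{-cw}$, we have $|D|\ge c\sum u_t^2$ at all times when $\sum u_t^2\ge w$. The constants depend only on $c_1$ and $C_1$.*

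*Proof.* Take a smooth, even, convex function $\psi\ge0$ that is a large multiple of $\cosh(7\,\cdot)$ on $[-C_1,C_1]$ and is eventually linear. We can arrange that $\psi''/2-3|\psi'|\ge1$ on this interval and that $c_1|\psi'|\ge1$ outside it.

By Taylor's theorem, $\exp(-\gamma(\psi(D)-\frac12\sum u_t^2))$ is then a supermartingale for a small constant $\gamma>0$. So with probability at least $1-e^{-\gamma w/4}$, we have $\psi(D)\ge\frac12\sum u_t^2-w/4$ at all times. Since $\psi(D)\le C(1+|D|)$, the claim follows for large $w$. For bounded $w$ it is trivial. ∎
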